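\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbc}{\mathbb{C}}
\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\bbbz}{\mathbb{Z}}
\newcommand{\const}{\mathsf{C}}
\newcommand{\lagrange}{\mathfrak{L}}
\newcommand{\lmax}{\ell_{max}}
\newcommand{\wt}{\widetilde}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\normal}{\mathbf{n}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textit{Proof.}}{\hfill$\Box$\par\medskip}

\title{Solving single-layer boundary element systems on spatially
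ordered meshes in almost linear time with polylogarithmic working memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a translation-invariant kernel function, a polylogarithmic number of
coefficients describes all coupling and transfer matrices of a boundary
element $\mathcal H^2$-matrix. Fast solvers on general meshes nevertheless
keep vectors of length $n$ in memory, and usually a nearfield matrix or a
factorization as well.

We show that none of these has to be stored. We consider piecewise constant
Galerkin discretizations in three dimensions for a fixed strongly elliptic,
asymptotically smooth, translation-invariant kernel with a singularity of
degree one. The mesh must be shape-regular, locally quasi-uniform and
separated on the scale of its triangles, but it may be unstructured and
strongly graded. Suppose that the input numbers have $p\geq\log_2 n$ bits,
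that the inverse matrix is bounded by $2^p$, and that kernel values and
single matrix entries can be evaluated efficiently. If the triangles are
given in a read-only array in Morton order, the solution can be written to
an output stream with an error of $2^{-p}$ using $np^{\mathcal O(1)}$ bit
operations and $p^{\mathcal O(1)}$ bits of working memory.

The ordering cannot be dropped: without it, the optimal worst-case product
of time and memory for the Laplace kernel is $n^2$, up to logarithmic
factors. Our exponents of $p$ are large, so the results are of an
asymptotic nature.
\end{abstract}

\section{Introduction}
\label{se:introduction}

Elliptic boundary value problems with constant coefficients can be reduced
to integral equations on a surface $\Gamma\subseteq\bbbr^3$ \cite{SS11}.
Galerkin's method with basis functions $(\varphi_i)_{i\in I}$,
$I=\{1,\dots,n\}$, turns such an equation into a linear system
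\begin{equation}\label{eq:system}
  Gu=f,\qquad
  G_{ij}:=\int_\Gamma\varphi_i(x)\int_\Gamma g(x-y)\varphi_j(y)\,dy\,dx,
\end{equation}
with a translation-invariant kernel function $g$.

The matrix $G$ is dense, and memory often limits the size of the problems
that can be treated. Panel clustering \cite{HN89}, the fast multipole method
\cite{GR87} and $\mathcal H^2$-matrices \cite{BH02,BO10} represent $G$ by an
almost linear number of coefficients. Fast direct solvers
\cite{HA15,MR05,HY16,AD14} aim at the same for $G^{-1}$, see \cite{FMP16}
for an existence result. Tensor formats can be smaller if the geometry leads
to low ranks \cite{CRZ17}.

B\"orm and Henningsen \cite{BH22} use translation-invariance to reduce the
storage for all coupling and transfer matrices of an $\mathcal H^2$-matrix
of rank $k$ to $\mathcal O(k^2\log n)$ on unstructured meshes. Their
nearfield and leaf matrices still take $\mathcal O(nk)$ units of storage.
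These matrices can be recomputed from the mesh when they are needed, but
this leaves a more basic obstacle: an iterative solver stores its iterates,
and a direct solver stores its factors. Each of these quantities can depend
on a large part of the mesh, so that recomputing them naively multiplies the
work in every iteration or on every level.

For differential equations, Brandt's segmental refinement \cite{BR77,BD94}
runs full multigrid on overlapping patches in order to avoid storing the
fine grids. It aims at the accuracy of the discretization, and the required
overlap is studied experimentally in \cite{ABKS16}. A recent multigrid
method works with $\mathcal O(n)$ bits \cite{BKMT25}. General linear systems
can be solved with polylogarithmic memory in superpolynomial time
\cite{BE84}, or with almost linear memory in polynomial time \cite{LNY25}.
Graph Laplacians can be treated with almost logarithmic memory
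\cite{MRSV17}, but that method is far from linear time. We know of no
published solver for (\ref{eq:system}) on unstructured meshes that combines
almost linear time with polylogarithmic memory.

In this article, we construct such a solver. The mesh and the right-hand
side are read-only, the output is write-only, and every other bit counts as
\emph{working memory}. We obtain $p\geq\log_2n$ correct bits with
\begin{equation*}
  np^{\mathcal O(1)}\ \text{bit operations}
  \qquad\text{and}\qquad
  p^{\mathcal O(1)}\ \text{bits of working memory}.
\end{equation*}
We require piecewise constant basis functions, a fixed strongly elliptic and
asymptotically smooth kernel of singularity degree one, local regularity of
the mesh, input numbers with $p$ bits, the bound $\|G^{-1}\|_2\leq2^p$,
efficient quadrature, and a numbering of the triangles in Morton order.
Beyond the local mesh conditions, nothing is assumed about the smoothness or
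the topology of $\Gamma$, or about the regularity of the solution.

Our approach has three steps. First, we split $g$ into one smooth kernel per
level, as in multilevel summation \cite{BL90,JG23}. We choose the splitting
so that every short-range remainder is coercive. Translation-invariance
reduces this to a property of Fourier transforms that does not involve
$\Gamma$. Exponential weights in the manner of Combes and Thomas \cite{CT73}
then show that the inverses of the short-range matrices decay exponentially,
uniformly for all admissible geometries.

Second, we embed the compressed matrix in a sparse system, following
\cite{CDGLP06,AD14}, and eliminate its levels one at a time using sparse
approximate inverses \cite{GH97}. Decay of multilevel Schur complements is
also the basis of \cite{GBD98,SSO21}. What matters here is that every step
of the elimination becomes strictly local.

Third, we evaluate this elimination depth-first on overlapping windows,
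recomputing instead of storing. The overlaps resemble those of segmental
refinement. We place them by the shifting technique of Hochbaum and Maass
\cite{HM85}, so that their cost does not accumulate over the levels, however
the triangles are distributed.

Section~\ref{se:screened} describes the matrix representation and proves the
decay estimate. Section~\ref{se:complexity} contains the algorithm and the
main result, Theorem~\ref{th:main}. It also determines, up to logarithmic
factors, the trade-off between time and memory for unordered meshes.
Section~\ref{se:model} treats the Laplace and Helmholtz kernels, including
the Dirichlet problem used in \cite{BH22} and, under a stability assumption,
equations of the second kind.

\section{Screened matrices for translation-invariant kernel functions}
\label{se:screened}

We write $|z|$ for the Euclidean norm in $\bbbr^3$ and
$\widehat F(\omega):=\int F(z)e^{-\mathrm i\omega\cdot z}\,dz$. With
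$\eta(x):=e^{-1/x}$ for $x>0$ and $\eta(x):=0$ otherwise, let
\begin{equation*}
  \chi(z):=\frac{\eta(1-|z|^2)}{\eta(1-|z|^2)+\eta(|z|^2-1/4)}.
\end{equation*}
This function is even and non-negative, equals one for $|z|\leq1/2$ and
vanishes for $|z|\geq1$. It belongs to the Gevrey class of order two, i.e.,
$|\partial^\alpha\chi|\leq C^{|\alpha|+1}(\alpha!)^2$. This class is closed
under products, derivatives and analytic substitutions \cite{RO93}.

\begin{assumption}[Kernel function]\label{as:kernel}
The function $g:\bbbr^3\setminus\{0\}\to\bbbc$ is \emph{asymptotically
smooth} of degree one: on every bounded set we have
\begin{equation}\label{eq:smooth}
  |\partial^\alpha g(z)|\leq
  \const_{as}^{|\alpha|+1}\alpha!\,|z|^{-1-|\alpha|}
  \qquad\text{for all }\alpha\in\bbbn_0^3
\end{equation}
with a constant $\const_{as}$. It is also \emph{strongly elliptic}:
\begin{equation}\label{eq:elliptic}
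  \liminf_{|\omega|\to\infty}|\omega|^2\re\widehat{\chi g}(\omega)>0.
\end{equation}
\end{assumption}

Let $\Gamma\subseteq[0,1)^3$ be the union of non-degenerate plane triangles
$(\Delta_i)_{i\in I}$. Their centroids $x_i$ serve as \emph{characteristic
points}.

\begin{assumption}[Mesh]\label{as:mesh}
There is a constant $\const_{me}\in\bbbn$ such that for all $i\in I$ and
$j\in I\setminus\{i\}$
\begin{subequations}
\begin{align}
  \diam(\Delta_i)^2&\leq\const_{me}|\Delta_i|,\label{eq:shape}\\
  \diam(\Delta_i)&\leq\const_{me}\dist(x_i,\Delta_j),\label{eq:separation}\\
  \diam(\Delta_i)&\leq\const_{me}
     \big(\diam(\Delta_j)+\dist(\Delta_i,\Delta_j)\big).\label{eq:grading}
\end{align}
\end{subequations}
\end{assumption}

Conforming shape-regular meshes of Lipschitz surfaces have these properties,
however strongly they are graded. The assumption also admits open screens,
arbitrarily many components, and surfaces that fill a volume.

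We write $a\lesssim b$ if $a\leq Cb$ with a constant that depends only on
$g$ and $\const_{me}$, and $a\simeq b$ if $a\lesssim b\lesssim a$. The
letters $C$ and $c$ denote positive constants of this kind.

In the first phase, we construct a tree of boxes. Let $\beta$ be the
smallest power of four with $\beta\geq2\const_{me}$, and let
$h_\ell:=\beta^{-\ell}$. A \emph{box on level $\ell$} is a set
$t=m_t+[0,h_\ell)^3$ with $m_t\in h_\ell\bbbz^3$. For $Q\subseteq\bbbr^3$ we
write $Q[r]:=Q+[-r,r]^3$. We assign the level
\begin{equation*}
  \ell_i:=\min\{\ell\in\bbbn_0:2\const_{me}h_\ell\leq\diam(\Delta_i)\}\geq1
\end{equation*}
to the index $i$ and let $\lmax:=\max_i\ell_i$. Two indices $i,j$ are
\emph{neighbours} if
$\dist(\Delta_i,\Delta_j)\leq\max\{h_{\ell_i},h_{\ell_j}\}$.

\begin{lemma}[Levels and neighbours]\label{le:mesh}
We have $h_{\ell_i}\leq\diam(\Delta_i)\leq\beta^2h_{\ell_i}$, and
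$\dist(x_i,\Delta_j)\geq2h_{\ell_i}$ for $j\neq i$. Neighbours satisfy
$|\ell_i-\ell_j|\leq1$, and every index has at most $C$ neighbours.
\end{lemma}
\begin{proof}
The first two claims follow from the definition of $\ell_i$ and
(\ref{eq:separation}). In particular, the box $t_i$ on level $\ell_i$ that
contains $x_i$ contains no other characteristic point. If $i,j$ are
neighbours with $\ell_i<\ell_j$, then (\ref{eq:grading}) gives
$\diam(\Delta_j)\geq2h_{\ell_i}-h_{\ell_i}\geq2\const_{me}h_{\ell_i+1}$,
and therefore $\ell_j=\ell_i+1$. The neighbours $j$ of $i$ thus have
distinct boxes $t_j$ on three consecutive levels, within a distance of
$Ch_{\ell_i}$ from $x_i$.
\end{proof}

For a box $t$ on level $\ell$ let
\begin{equation*}
  I^{(\ell)}:=\{i\in I:\ell_i\geq\ell\},\qquad
  I_t:=\{i\in I^{(\ell)}:x_i\in t\}.
\end{equation*}
The boxes with $I_t\neq\emptyset$ form a tree $T$ with the root $[0,1)^3$
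and the leaves $t_i$. Its $\ell$-th level $T^{(\ell)}$ has at most $n$
boxes. We use the basis functions
\begin{equation}\label{eq:basis}
  \varphi_i:=h_{\ell_i}^{-3/2}\mathbf 1_{\Delta_i}.
\end{equation}

In the second phase, we split the kernel function. A cutoff alone may
destroy coercivity, so we add a smooth positive definite term. With integers
$\const_{fr}\geq2$ and $\const_{st}\geq1$, we define the \emph{screened
kernels}
\begin{equation}\label{eq:screened}
  g_\ell(z):=\chi(z/h_\ell)\,g(z)
   +\const_{st}h_\ell^{-1}(\chi*\chi)(\const_{fr}z/h_\ell)
  \qquad\text{for all }\ell\in\bbbn_0.
\end{equation}
They vanish for $|z|\geq h_\ell$.

\begin{lemma}[Screened kernels]\label{le:symbol}
We can choose $\const_{fr}$ and $\const_{st}$, depending only on $g$, such
that the following holds. Let $\ell\in\bbbn_0$, $r:=h_\ell$ and
$a_r(\omega):=(|\omega|^2+r^{-2})^{-1}$. Let $\gamma\in\bbbr^3$ with
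$|\gamma|r\leq1$, and let $g_{\ell,\gamma}(z):=e^{\gamma\cdot z}g_\ell(z)$.
Then
\begin{equation*}
  \re\widehat{g_\ell}\gtrsim a_r,\qquad
  |\widehat{g_\ell}|\lesssim a_r,\qquad
  |\widehat{g_{\ell,\gamma}}-\widehat{g_\ell}|\lesssim|\gamma|r\,a_r.
\end{equation*}
\end{lemma}
\begin{proof}
Let $F$ be supported in the unit ball with
$|\partial^\alpha F(z)|\leq M|z|^{-1-|\alpha|}$ for $|\alpha|\leq3$. Then
\begin{equation}\label{eq:fourier}
  |\widehat F(\omega)|\lesssim M(1+|\omega|^2)^{-1}.
\end{equation}
This is clear for $|\omega|\leq1$. Otherwise, $\chi(|\omega|\,\cdot)F$ has
an $L^1$-norm of at most $CM|\omega|^{-2}$. The third derivatives of
$(1-\chi(|\omega|\,\cdot))F$ have $L^1$-norms of at most $CM|\omega|$, and
we integrate by parts three times.

Let $G_r:=\chi(\cdot/r)g$. Applying (\ref{eq:fourier}) to $F(z)=rG_r(rz)$
gives $|\widehat{G_r}|\lesssim a_r\leq r^2$. The function $\chi g-G_r$ is
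supported in $r/2\leq|z|\leq1$, and its third derivatives are bounded by
$C|z|^{-4}$. Its Fourier transform is therefore bounded by
$Cr^{-1}|\omega|^{-3}$. Due to (\ref{eq:elliptic}) and $r\leq1$, we can fix
$\const_{fr}$ such that
\begin{equation*}
  \re\widehat{G_r}(\omega)\gtrsim|\omega|^{-2}
  \qquad\text{for }r|\omega|\geq\const_{fr}.
\end{equation*}
The second term in (\ref{eq:screened}) has the transform
$\const_{st}\const_{fr}^{-3}r^2\widehat\chi(r\omega/\const_{fr})^2\geq0$.
Since $\widehat\chi\geq\cos(1)\int\chi$ on the unit ball, we can now fix
$\const_{st}$ such that $\re\widehat{g_\ell}(\omega)\geq r^2$ for
$r|\omega|\leq\const_{fr}$. This proves the first estimate.

The other two follow from (\ref{eq:fourier}), applied to $rg_\ell(rz)$ with
$M\lesssim1$ and to $(e^{r\gamma\cdot z}-1)rg_\ell(rz)$ with
$M\lesssim|\gamma|r$.
\end{proof}

We let $g_{-1}:=g$ and introduce the \emph{difference kernels}
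\begin{equation*}
  d_\ell:=g_{\ell-1}-g_\ell\qquad\text{for all }\ell\in\bbbn_0.
\end{equation*}
They are smooth, since the singular terms cancel for $|z|\leq h_\ell/2$.
For $\ell\geq1$ they vanish if $|z|\geq\beta h_\ell$.

In the third phase, we interpolate the difference kernels. As in
\cite{BH22}, we use translates of one enlarged box per level: for
$t\in T^{(\ell)}$, the closure $B_t$ of $t[\beta^2h_\ell]$ contains
$\Delta_i$ for all $i\in I_t$, and it contains $B_{t'}$ for all sons $t'$ of
$t$. Let $\xi_{t,\nu}$ and $\lagrange_{t,\nu}$, $\nu\in\{1,\dots,k\}$, be
the points and Lagrange polynomials of tensor Chebyshev interpolation of
degree $\theta$ on $B_t$. Here $k=(\theta+1)^3$, and
$|\lagrange_{t,\nu}|\lesssim k$ on $B_t$. For $t,s\in T^{(\ell)}$ we define
the cluster bases, coupling matrices and transfer matrices by
\begin{align*}
  (V_\ell)_{i,(t,\nu)}&:=\int_\Gamma\varphi_i\lagrange_{t,\nu}\,dx
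     &&\text{for }i\in I_t,\\
  (S_\ell)_{(t,\nu),(s,\nu')}&:=d_\ell(\xi_{t,\nu}-\xi_{s,\nu'}),\\
  (E_{\ell+1})_{(t',\nu'),(t,\nu)}&:=\lagrange_{t,\nu}(\xi_{t',\nu'})
     &&\text{for sons $t'$ of $t$}.
\end{align*}
All other entries are zero. The block $(t,s)$ of $S_\ell$ depends only on
$m_t-m_s$ and vanishes unless $|m_t-m_s|\lesssim h_\ell$. The leaf matrix
$U_\ell$ is obtained from $V_\ell$ by replacing all rows with
$\ell_i\neq\ell$ by zero. Interpolation reproduces polynomials, so that
\begin{equation}\label{eq:nested}
  V_\ell=U_\ell+V_{\ell+1}E_{\ell+1}.
\end{equation}
Here and below, terms that refer to non-existent levels are omitted. The
\emph{nearfield matrix}
\begin{equation*}
  N_{ij}:=\int_\Gamma\varphi_i(x)\int_\Gamma
     g_{\min\{\ell_i,\ell_j\}}(x-y)\varphi_j(y)\,dy\,dx
\end{equation*}
has non-zero entries only for neighbours.

Let $G^{(\ell)}$ be the Galerkin matrix of the kernel $g_{\ell-1}$ for the
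indices in $I^{(\ell)}$, so that $G^{(0)}=G$. We approximate it by
\begin{equation*}
  \wt G^{(\ell)}:=\Big(N+\sum_{m=\ell}^{\lmax}V_mS_mV_m^*\Big)
     \Big|_{I^{(\ell)}\times I^{(\ell)}}.
\end{equation*}

\begin{lemma}[Interpolation error]\label{le:interpolation}
Let $t,s\in T^{(\ell)}$ and $|\alpha|\leq1$. The interpolation error of
$(x,y)\mapsto(\partial^\alpha d_\ell)(x-y)$ on $B_t\times B_s$ is at most
$Ch_\ell^{-1-|\alpha|}e^{-c\sqrt\theta}$. Moreover,
\begin{equation*}
  |G^{(\ell)}_{ij}-\wt G^{(\ell)}_{ij}|\lesssim e^{-c\sqrt\theta}
  \qquad\text{for all }i,j\in I^{(\ell)},
\end{equation*}
and both entries vanish unless $|x_i-x_j|\lesssim h_\ell$.
\end{lemma}
\begin{proof}
By (\ref{eq:smooth}), the functions $z\mapsto h_\ell d_\ell(h_\ell z)$
satisfy Gevrey estimates of order two, uniformly in $\ell$. For $\ell=0$ we
need them only on a fixed bounded set. Mapping $B_t\times B_s$ to $[-1,1]^6$
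and substituting cosines yields a periodic Gevrey function. Integration by
parts shows that the Chebyshev coefficient with the index
$\nu\in\bbbn_0^6$ is bounded by $Ch_\ell^{-1-|\alpha|}e^{-c\sqrt{|\nu|}}$.
The interpolation error is at most twice the sum of the moduli of the
coefficients with $\|\nu\|_\infty>\theta$, which gives the first claim.

With $m_0:=\min\{\ell_i,\ell_j\}$ we have
$g_{\ell-1}=g_{m_0}+\sum_{m=\ell}^{m_0}d_m$, and $\wt G^{(\ell)}_{ij}$
results from interpolating every $d_m$ in this sum. Since
$\|\varphi_i\|_{L^1}\|\varphi_j\|_{L^1}\lesssim h_{m_0}$ and
$\sum_{m\leq m_0}h_m^{-1}\lesssim h_{m_0}^{-1}$, the second claim follows.
The last one follows from the supports of the kernels if $\ell\geq1$, and is
trivial if $\ell=0$.
\end{proof}

The matrix $\wt G^{(\ell)}$ may be badly conditioned, since it involves
triangles that are much smaller than $h_\ell$. Its inverse nevertheless
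decays on the scale $h_\ell$.

\begin{theorem}[Exponential decay]\label{th:decay}
Let Assumptions~\ref{as:kernel} and \ref{as:mesh} hold, and let
$\theta\geq C(1+\log n)^2$ with a sufficiently large $C$. For all
$\ell\in\{1,\dots,\lmax\}$, the matrix $\wt G^{(\ell)}$ is invertible, and
\begin{equation*}
  \big|\big((\wt G^{(\ell)})^{-1}\big)_{ij}\big|
  \lesssim\exp(-c|x_i-x_j|/h_\ell)
  \qquad\text{for all }i,j\in I^{(\ell)}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $r:=h_{\ell-1}$. We use the following norm on $H^1(\bbbr^3)$ and its
dual norm:
\begin{equation*}
  \|v\|_{1,r}^2:=\|\nabla v\|_{L^2}^2+r^{-2}\|v\|_{L^2}^2,\qquad
  \|\phi\|_{-1,r}^2=(2\pi)^{-3}\int a_r|\widehat\phi|^2\,d\omega.
\end{equation*}
For $u\in\bbbc^{I^{(\ell)}}$ and $\gamma\in\bbbr^3$ with $|\gamma|r\leq1$,
we consider the surface densities
\begin{equation*}
  \phi:=\sum_iu_i\varphi_i,\qquad
  \phi_\pm(x):=\sum_iu_ie^{\pm\gamma\cdot(x-x_i)}\varphi_i(x)
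\end{equation*}
as measures in $\bbbr^3$.

We first test $\phi$ with
$v(x):=\sum_i\bar u_ih_{\ell_i}^{-1/2}\chi((x-x_i)/h_{\ell_i})$. By
Lemma~\ref{le:mesh}, the terms of this sum do not overlap, and the $i$-th
term vanishes on $\Delta_j$ for $j\neq i$. Since $h_{\ell_i}\leq r$, we have
$\|v\|_{1,r}\lesssim\|u\|_2$. By (\ref{eq:shape}), the part of $\Delta_i$
within a distance of $h_{\ell_i}/2$ from $x_i$ has an area of at least
$ch_{\ell_i}^2$, so that $\int_\Gamma v\phi\gtrsim\|u\|_2^2$. Hence
\begin{equation}\label{eq:inverse}
  \|u\|_2\lesssim\|\phi\|_{-1,r}.
\end{equation}

Next, let $v$ be any test function, and let $P_i$ be a right prism of height
$h_{\ell_i}/2$ over $\Delta_i$. The one-dimensional trace inequality in the
normal direction yields
\begin{equation*}
  \int_\Gamma|v|\varphi_i\,dx\lesssim
  h_{\ell_i}^{-1}\|v\|_{L^2(P_i)}+\|\nabla v\|_{L^2(P_i)}.
\end{equation*}
Only prisms of neighbours can intersect, and we have
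$|e^{\pm\gamma\cdot(x-x_i)}-1|\lesssim|\gamma|h_{\ell_i}$ on $\Delta_i$. The
Cauchy--Schwarz inequality gives
\begin{equation*}
  \Big|\int_\Gamma v\,(\phi_\pm-\phi)\,dx\Big|
  \lesssim|\gamma|\sum_i|u_i|
    \big(\|v\|_{L^2(P_i)}+r\|\nabla v\|_{L^2(P_i)}\big)
  \lesssim|\gamma|r\,\|u\|_2\|v\|_{1,r},
\end{equation*}
and with (\ref{eq:inverse}) we obtain
\begin{equation}\label{eq:commutator}
  \|\phi_\pm-\phi\|_{-1,r}\lesssim|\gamma|r\,\|\phi\|_{-1,r}.
\end{equation}

Let $D$ be the diagonal matrix with $D_{ii}=e^{\gamma\cdot x_i}$. Then
\begin{equation*}
  u^*DG^{(\ell)}D^{-1}u
  =\int_\Gamma\int_\Gamma\overline{\phi_-(x)}\,
      g_{\ell-1,\gamma}(x-y)\,\phi_+(y)\,dy\,dx
  =\frac1{(2\pi)^3}\int\widehat{g_{\ell-1,\gamma}}\;
      \widehat{\phi_+}\,\overline{\widehat{\phi_-}}\,d\omega.
\end{equation*}
To justify the second identity, we mollify the kernel and use dominated
convergence: the mollified kernels are bounded by $C/|z|$, their transforms
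are bounded by $Ca_r$, and $\phi_\pm\in H^{-1}(\bbbr^3)$ by the trace
inequality. Lemma~\ref{le:symbol} and (\ref{eq:commutator}) now imply
\begin{equation*}
  \re\big(u^*DG^{(\ell)}D^{-1}u\big)\geq(c-C|\gamma|r)\|\phi\|_{-1,r}^2.
\end{equation*}
We fix $|\gamma|r$ to be a sufficiently small positive constant. By
(\ref{eq:inverse}), the right-hand side is then at least $c\|u\|_2^2$.

By Lemma~\ref{le:interpolation}, we have
$\|D(G^{(\ell)}-\wt G^{(\ell)})D^{-1}\|_2\lesssim ne^{-c\sqrt\theta}$,
since only entries with $|x_i-x_j|\lesssim r$ contribute. For our choice of
$\theta$, the matrix $D\wt G^{(\ell)}D^{-1}$ is therefore coercive as well,
and $\|D(\wt G^{(\ell)})^{-1}D^{-1}\|_2\lesssim1$. The entry $(i,j)$ of
$(\wt G^{(\ell)})^{-1}$ is thus bounded by $Ce^{-\gamma\cdot(x_i-x_j)}$. We
let $\gamma$ point in the direction of $x_i-x_j$.
\end{proof}

In the fourth phase, we treat the moments $\mu_\ell$ and the local expansion
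coefficients $\lambda_\ell$ as additional unknowns. This leads to the
\emph{extended system}
\begin{subequations}\label{eq:extended}
\begin{align}
  Nu+\textstyle\sum_\ell U_\ell\lambda_\ell&=f,\label{eq:ext_u}\\
  \mu_\ell-U_\ell^*u-E_{\ell+1}^*\mu_{\ell+1}&=0
     &&\text{for all }\ell\in\{0,\dots,\lmax\},\label{eq:ext_mu}\\
  \lambda_\ell-S_\ell\mu_\ell-E_\ell\lambda_{\ell-1}&=0
     &&\text{for all }\ell\in\{0,\dots,\lmax\}.\label{eq:ext_lambda}
\end{align}
\end{subequations}
By (\ref{eq:nested}), it implies $\mu_\ell=V_\ell^*u$ and
\begin{equation}\label{eq:telescope}
  \sum_\ell U_\ell\lambda_\ell
  =\sum_\ell V_\ell(\lambda_\ell-E_\ell\lambda_{\ell-1})
  =\sum_\ell V_\ell S_\ell\mu_\ell,
\end{equation}
so it is equivalent to $\wt G^{(0)}u=f$. We attach $u_i$ and the $i$-th row
of (\ref{eq:ext_u}) to the leaf $t_i$, and all unknowns and rows with an
index $(t,\nu)$ to the box $t$.

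\section{Complexity estimates}
\label{se:complexity}

The input is a read-only array of $n$ \emph{records} with random access. The
$i$-th record holds the vertices of $\Delta_i$ and the number $f_i$. The
output is a write-only stream that receives every pair $(i,\wt u_i)$ exactly
once. We count bit operations, and all algorithms are deterministic. The
symbol $\poly(p)$ denotes a bound of the form $Cp^C$. Its exponent depends
only on the cost of the subroutines in the following assumption, and its
factor may depend on these subroutines as well.

\begin{assumption}[Precision]\label{as:precision}
We are given an integer $p\geq2$ with $n\leq2^p$ and $\|G^{-1}\|_2\leq2^p$.
The coordinates of the vertices and the real and imaginary parts of all
$f_i$ are multiples of $2^{-p}$, and $|f_i|\leq1$. For every $p'\geq p$, the
following can be computed with an error of $2^{-p'}$ in $\poly(p')$
operations: the value $g(z)$ for $z\neq0$ with $p'$ binary places in a fixed
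bounded set, and the entry $G_{ij}$, given the records of two neighbours
$i,j$.
\end{assumption}

Lemma~\ref{le:mesh} gives $h_{\lmax}\gtrsim2^{-p}$ and $\lmax\lesssim p$.
After one scan to determine $\lmax$, we access the input only by \emph{box
queries}. A box query returns the number of characteristic points in a given
box and, if this number is one, the corresponding index and record. If a box
on level $\ell$ contains several points $x_i$, they all satisfy
$\ell_i>\ell$ by Lemma~\ref{le:mesh}. One query therefore decides whether a
box belongs to $T$ and whether it is a leaf.

The records are in \emph{Morton order} if they are sorted by the interleaved
binary digits of the coordinates of $x_i$. This is the depth-first order of
a cluster tree constructed by cyclic bisection of the unit cube. The points
in any box then have consecutive indices, and two binary searches answer a
box query in $\poly(p)$ operations.

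We now isolate the properties of the extended system that our algorithm
uses.

\begin{definition}[Local and screened systems]\label{de:local}
Let $q\geq2$ be an integer with $n\leq2^q$ and $\lmax\leq q$. Let $Az=b$ be
a linear system in which each $t\in T$ carries the same number of unknowns
and equations, at most $q$. The system is \emph{$q$-local} if
$\|A\|_2,\|b\|_2\leq2^q$ and if the following holds for all $\ell$ and
$t\in T^{(\ell)}$:
\begin{itemize}
\item The block $A_{ts}$ vanishes unless $s$ is on one of the levels
  $\ell-1,\ell,\ell+1$ and $\|m_t-m_s\|_\infty\leq qh_\ell$.
\item For every $q'\geq q$, the block row $t$ of $A$ and $b$ can be computed
  with an error of $2^{-q'}$ using $\poly(q')$ operations and queries of
  boxes contained in $t[qh_\ell]$.
\end{itemize}
Let $A^{(\ell)}$ be the principal submatrix for the levels
$\ell,\dots,\lmax$. The system is \emph{$q$-screened} if every $A^{(\ell)}$
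is invertible and the restriction $X_\ell$ of its inverse to the rows and
columns of level $\ell$ satisfies
\begin{equation}\label{eq:decay}
  \|(X_\ell)_{ts}\|_2\leq2^{\,q-\|m_t-m_s\|_\infty/(qh_\ell)}
  \qquad\text{for all }t,s\in T^{(\ell)}.
\end{equation}
\end{definition}

\begin{lemma}[Extended system]\label{le:extended}
Let Assumptions~\ref{as:kernel}--\ref{as:precision} hold, and let
$\theta=Cp^2$ with a sufficiently large integer $C$. Then
(\ref{eq:extended}) is $q$-local and $q$-screened for some $q=\poly(p)$ with
$q>p$, and its solution satisfies $\|u-G^{-1}f\|_2\leq2^{-p-1}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:interpolation}, we can ensure
$\|G-\wt G^{(0)}\|_2\leq2^{-4p-2}$. This gives
$\|(\wt G^{(0)})^{-1}\|_2\leq2^{p+1}$, and with $\|f\|_2\leq2^p$ it gives
the error bound.

Every box carries at most $2k+1\lesssim p^6$ unknowns, and all entries are
bounded by $2^{Cp}$. The sparsity pattern follows from Lemma~\ref{le:mesh}
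and the definitions of $U_\ell$, $E_\ell$ and $S_\ell$.

The entries of $E_\ell$ and $U_\ell$ are values and integrals of explicit
polynomials. For $S_\ell$ we evaluate $g$, $\chi$ and $\chi*\chi$. The
convolution has a compactly supported Gevrey integrand, so the trapezoidal
rule with $\poly(q')$ points yields $q'$ digits. We obtain $N_{ij}$ by
subtracting the integrals of $d_0,\dots,d_{\min\{\ell_i,\ell_j\}}$ from
$G_{ij}$, and compute these integrals by Lemma~\ref{le:interpolation} with
the degree $C(q')^2$. The system is therefore $\poly(p)$-local.

Now consider the system for $A^{(\ell)}$ with a right-hand side that is
supported on level $\ell$. Denote its three components by $f'$, $v$ and $w$.
Then $\mu_m=V_m^*u$ for $m>\ell$, and summing as in (\ref{eq:telescope})
over the levels $\ell,\dots,\lmax$ yields
\begin{equation}\label{eq:trailing}
  \wt G^{(\ell)}u=f'-V_\ell(S_\ell v+w),\qquad
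  \mu_\ell=V_\ell^*u+v,\qquad
  \lambda_\ell=S_\ell\mu_\ell+w.
\end{equation}
Since $\wt G^{(\ell)}$ is invertible, a zero right-hand side implies $u=0$,
and then all $\mu_m$ and $\lambda_m$ vanish. Hence $A^{(\ell)}$ is
invertible, and (\ref{eq:trailing}) describes $X_\ell$. The matrices
$V_\ell$ and $S_\ell$ are bounded by $2^{Cp}$, and they only connect points
and boxes within a distance of $Ch_\ell$. For $\ell\geq1$,
Theorem~\ref{th:decay} thus gives
$\|(X_\ell)_{ts}\|_2\leq2^{Cp}\exp(-c|m_t-m_s|/h_\ell)$. For $\ell=0$ there
is only one block, and it is bounded by $2^{Cp}$.
\end{proof}

The next two lemmas apply to any tree of boxes with a fixed integer
refinement ratio $\beta\geq2$, provided that each of its boxes contains a
characteristic point and that a box query decides membership.

\begin{lemma}[Local elimination]\label{le:elimination}
Let $Az=b$ be $q$-local and $q$-screened. There are an integer
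$\rho=\poly(q)$, data $(\mathcal U_t)_{t\in T}$, and a vector $\wt z$ with
$\|\wt z-z\|_2\leq2^{-q}$ such that for all $\ell$ and $t\in T^{(\ell)}$
\begin{itemize}
\item[(U)] $\mathcal U_t$ can be computed from the $\mathcal U_s$ with
  $s\in T^{(\ell+1)}$ and $\|m_s-m_t\|_\infty\leq\rho h_\ell$,
\item[(D)] $\wt z_t$ can be computed from $\mathcal U_t$ and the $\wt z_s$
  with $s\in T^{(\ell-1)}$ and $\|m_s-m_t\|_\infty\leq\rho h_\ell$.
\end{itemize}
Both $\mathcal U_t$ and $\wt z_t$ consist of $\poly(q)$ bits. Both rules use
$\poly(q)$ operations and queries of boxes contained in $t[\rho h_\ell]$.
\end{lemma}
\begin{proof}
The matrix $A$ is block tridiagonal with respect to the levels. Block
elimination from the finest level gives
\begin{subequations}
\begin{align}
  X_\ell&=Z_\ell^{-1}\quad\text{with}\quad
  Z_\ell:=A_{\ell,\ell}-A_{\ell,\ell+1}X_{\ell+1}A_{\ell+1,\ell},
     \label{eq:schur}\\
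  y_\ell&:=X_\ell b_\ell-X_\ell A_{\ell,\ell+1}y_{\ell+1},\qquad
  z_\ell=y_\ell-X_\ell A_{\ell,\ell-1}z_{\ell-1}.\label{eq:sweeps}
\end{align}
\end{subequations}
We let
\begin{equation*}
  M:=2^{2q+1},\qquad\delta:=M^{-12q-16},\qquad
  R:=q\big(2q+\log_2(1/\delta)\big),\qquad\rho:=2(R+q).
\end{equation*}
A matrix on level $\ell$ is called \emph{banded} if its blocks with
$\|m_t-m_s\|_\infty>Rh_\ell$ vanish. By (\ref{eq:decay}), we have
$\|X_\ell\|_2\leq M/2$, and the banded part $X_\ell^R$ of $X_\ell$ satisfies
$\|X_\ell-X_\ell^R\|_2\leq\delta$.

In the following, rounding means keeping $Cq^2$ binary places, so that the
resulting error of an entire matrix or vector is at most $\delta$ in the
$2$-norm. Let $\wt A$ and $\wt b$ be the approximations of this accuracy
provided by Definition~\ref{de:local}. For $\ell=\lmax,\dots,0$, we define
$\wt Z_\ell$ by (\ref{eq:schur}) with $\wt A$ and $\wt X_{\ell+1}$. We let
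$Y_\ell$ be the banded matrix that minimizes the Frobenius norm
$\|Y_\ell\wt Z_\ell-\Id\|_F$, and round it to obtain $\wt X_\ell$. The
vectors $\wt y_\ell$ and $\wt z_\ell$ are defined by (\ref{eq:sweeps}) with
the approximate quantities, rounding each result.

Let $e_\ell:=\max\{\delta,\|\wt X_\ell-X_\ell\|_2\}$ and
$e_{\lmax+1}:=\delta$. We prove $e_\ell\leq M^6e_{\ell+1}$ by downward
induction. The induction hypothesis gives $e:=e_{\ell+1}\leq M^{-16}$, so
that $\wt A$ and $\wt X_{\ell+1}$ are bounded by $M$. Therefore
\begin{equation*}
  \|\wt Z_\ell\|_2\leq2M^3,\qquad
  \|\wt Z_\ell-Z_\ell\|_2\leq4M^2e,\qquad
  \|X_\ell(\wt Z_\ell-Z_\ell)\|_2\leq2M^3e\leq\tfrac12.
\end{equation*}
Thus $\wt Z_\ell$ is invertible with $\|\wt Z_\ell^{-1}\|_2\leq M$, and
$Y_\ell$ is unique. The dimension is at most $nq\leq M^2$, and comparing
$Y_\ell$ with $X_\ell^R$ gives
\begin{equation*}
  \|Y_\ell\wt Z_\ell-\Id\|_F
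  \leq M\|(X_\ell^R-X_\ell)\wt Z_\ell+X_\ell(\wt Z_\ell-Z_\ell)\|_2
  \leq4M^4e.
\end{equation*}
The identity
$Y_\ell-X_\ell=\big(Y_\ell\wt Z_\ell-\Id-X_\ell(\wt Z_\ell-Z_\ell)\big)
\wt Z_\ell^{-1}$ yields $e_\ell\leq5M^5e+\delta\leq M^6e$. All $e_\ell$ are
therefore bounded by $\bar e:=M^{6q+6}\delta$.

The recursions (\ref{eq:sweeps}) consist of at most $2q+2$ steps of the form
$v=v'+Fv''$, where $v'$ and $v''$ are earlier results or vectors
$X_\ell b_\ell$. The matrices $F$, the vectors $X_\ell b_\ell$ and their
approximations are bounded by $M^2$, and their errors by $2M\bar e$. Since
$2M^2+2M+1\leq M^3$, induction shows that the exact result of step $j$ is
bounded by $M^{3j+2}$ and its error by $M^{3j+2}\bar e$. Hence
\begin{equation*}
  \|\wt z-z\|_2\leq M\cdot M^{6q+8}\bar e=M^{-1}\leq2^{-q},
\end{equation*}
and all rounded numbers have at most $Cq^2$ bits.

Let $\mathcal U_t$ consist of the block row $t$ of $\wt X_\ell$ and the
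block $t$ of $\wt y_\ell$. The minimization for $Y_\ell$ splits into
independent problems for the rows. The block row $t$ involves only the block
rows of $\wt Z_\ell$ within a distance of $Rh_\ell$. These involve only
block rows of $\wt X_{\ell+1}$ within $(R+q)h_\ell$ and of $\wt A$ within
$(R+q)h_\ell+Rh_{\ell+1}$. We solve the normal equations, which have the
dimension $\poly(q)$, exactly over the rationals. This takes $\poly(q)$ bit
operations \cite{ED67}. Since $\wt X_\ell$ is banded, the evaluation of a
block of (\ref{eq:sweeps}) is local in the same way.
\end{proof}

The rules (U) and (D) are deterministic, so we may discard their results and
reproduce them later. Doing this box by box would be too expensive, since
every $\mathcal U_s$ is needed by many boxes on the next coarser level. We
therefore work with groups of boxes that are much wider than the range of
the rules.

\begin{lemma}[Evaluation without storing the factors]\label{le:schedule}
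Let $Az=b$ be $q$-local and $q$-screened. All blocks of the vector $\wt z$
of Lemma~\ref{le:elimination} can be produced one after another using
$n\poly(q)$ operations and box queries and $\poly(q)$ bits of working
memory.
\end{lemma}
\begin{proof}
Let $W:=4\rho(\lmax+1)$. A \emph{window} on level $\ell$ is an axis-parallel
cuboid $Q$ that is a union of boxes on level $\ell$ and has side lengths of
at most $Wh_\ell$. Its \emph{region} is $Q[2\rho h_\ell]$, and its
\emph{load} is the number of characteristic points in its region. The load
can be found by $\poly(q)$ box queries.

The procedure $\Up(\ell,Q)$ returns $\mathcal U_t$ for all
$t\in T^{(\ell)}$ with $t\subseteq Q$:
\begin{enumerate}
\item If the load of $Q$ is zero, return. If $\ell=\lmax$, go to step 4.
\item For every shift $\tau\in\{0,\dots,W-1\}^3$, the cubes
  \begin{equation*}
    h_{\ell+1}\big(\tau+Wa+[0,W)^3\big),\qquad a\in\bbbz^3,
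  \end{equation*}
  cut $Q[\rho h_\ell]$ into at most $(2\beta+1)^3$ non-empty windows on
  level $\ell+1$. Choose a shift that minimizes the sum of their loads.
\item Call $\Up(\ell+1,Q')$ for each of these windows $Q'$ in turn.
\item Apply (U) to all $t\in T^{(\ell)}$ with $t\subseteq Q$, return the
  results, and discard everything else.
\end{enumerate}
Every box $s$ needed in step 4 has $m_s\in Q[\rho h_\ell]$, so it has been
covered in step 3.

Since $2h_{\ell+1}\leq h_\ell$, the regions of the windows $Q'$ lie in the
region of $Q$. As $\tau$ and $a$ vary, $\tau+Wa$ takes every value in
$\bbbz^3$ once. A given point therefore lies in
$h_{\ell+1}(\tau+Wa+[-2\rho,W+2\rho)^3)$ for exactly $(W+4\rho)^3$ pairs
$(\tau,a)$. Averaging over the $W^3$ shifts, we see that the chosen shift
satisfies
\begin{equation*}
  \sum_{Q'}\operatorname{load}(Q')
  \leq\Big(1+\frac{4\rho}{W}\Big)^3\operatorname{load}(Q)
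  =\Big(1+\frac1{\lmax+1}\Big)^3\operatorname{load}(Q).
\end{equation*}
At every depth of the recursion, the loads thus add up to at most
$\exp(3)\operatorname{load}(Q)$.

For $t\in T^{(\ell)}$, the set $Q_t:=t[\rho h_\ell]$ is a window. The
procedure $\Down(t)$ is first called for the root:
\begin{enumerate}
\item Call $\Up(\ell,Q_t)$.
\item Apply (D) to compute $\wt z_s$ for all $s\in T^{(\ell)}$ with
  $s\subseteq Q_t$, and emit $\wt z_t$.
\item Call $\Down(t')$ for each son $t'$ of $t$ in turn, then discard the
  data of this call.
\end{enumerate}
Let $\check t$ be the father of $t$. Every box $s'\in T^{(\ell-1)}$ needed
in step 2 has $m_{s'}\in t[2\rho h_\ell]\subseteq Q_{\check t}$, so
$\wt z_{s'}$ is held by the calling instance $\Down(\check t)$.

We assign the region $t[3\rho h_\ell]$ and the load of $Q_t$ to the call
$\Down(t)$. A point lies in at most $(6\rho+1)^3$ of these regions per
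level. The sum of the loads of all calls of both procedures is therefore at
most
\begin{equation}\label{eq:load}
  \big(1+\exp(3)(\lmax+1)\big)(\lmax+1)(6\rho+1)^3\,n=n\poly(q).
\end{equation}
This bounds the number of calls with a positive load. Each of them starts at
most $C$ further calls, and the other calls start none. Apart from its
subcalls, a call needs $\poly(q)$ operations, queries and bits. At most
$2\lmax+2$ calls are active at any time.
\end{proof}

\begin{theorem}[Total work and working memory]\label{th:main}
Let Assumptions~\ref{as:kernel}--\ref{as:precision} hold for the system
(\ref{eq:system}) with the basis functions (\ref{eq:basis}), and let the
records be in Morton order. A vector $\wt u$ with
$\|\wt u-G^{-1}f\|_2\leq2^{-p}$ can be written to the output stream using
\begin{itemize}
\item $n\poly(p)$ bit operations and
\item $\poly(p)$ bits of working memory.
\end{itemize}
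\end{theorem}
\begin{proof}
We apply Lemma~\ref{le:schedule} to the system of Lemma~\ref{le:extended}
and write $(i,\wt u_i)$ when the block of the leaf $t_i$ is emitted. The
error is at most $2^{-p-1}+2^{-q}\leq2^{-p}$, and every box query takes
$\poly(p)$ operations.
\end{proof}

It remains to examine the role of the ordering. We use the following result
of Beame \cite{BE91}: a branching program that reads
$a_1,\dots,a_n\in\{1,\dots,n\}$, one number per step, and outputs the values
that occur exactly once has a product of time and space of at least $cn^2$.
In this model, space is the number of bits retained between two steps, and
all other computation is free.

\begin{theorem}[Unordered meshes]\label{th:unordered}
Let Assumptions~\ref{as:kernel}--\ref{as:precision} hold, and let the
records be in arbitrary order.
\begin{itemize}
\item[(a)] For every $\sigma\in\{1,\dots,n\}$, the accuracy $2^{-p}$ can be
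  reached with $(n^2/\sigma)\poly(p)$ operations and $\sigma\poly(p)$ bits
  of working memory.
\item[(b)] Let $g(z)=1/(4\pi|z|)$ and $\const_{me}=4$, let $n$ be a
  sufficiently large power of two, and let $p=8\log_2n$. If a deterministic
  algorithm reaches the accuracy $2^{-p}$ for all such inputs with
  $\mathcal T$ accesses to records and $\mathcal S\geq\log_2n$ bits of
  working memory, then $\mathcal T\mathcal S\gtrsim n^2$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) A call in the proof of Lemma~\ref{le:schedule}, together with all of its
subcalls, only queries boxes in its region. Call it \emph{heavy} if its load
exceeds $\sigma$, and \emph{light} otherwise. By (\ref{eq:load}), there are
at most $(n/\sigma)\poly(p)$ heavy calls. We answer each of their own
queries by scanning the input. When a light call is the initial call or is
started by a heavy one, we copy the at most $\sigma$ records of its region
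into the working memory in one scan and sort them. This copy serves the call
and all of its subcalls. In total, we need $(n/\sigma)\poly(p)$ scans.

(b) Given $a_1,\dots,a_n\in\{1,\dots,n\}$, let $\Delta_i$ have the vertices
$o_i$, $o_i+(n^{-8},0,0)$ and $o_i+(0,n^{-8},0)$, where
\begin{equation*}
  o_i:=\big((a_i-1)/n,\ in^{-4},\ 0\big),
\end{equation*}
and let $f_i:=1$. For $i\neq j$ we have $n^{-4}\leq|o_i-o_j|\leq n^{-3}$ if
$a_i=a_j$, and $|o_i-o_j|\geq n^{-1}$ otherwise. The triangles are
translates of each other, so that $G=G_{11}(\Id+F)$ with $G_{11}\simeq1$,
$F_{ii}=0$ and $F_{ij}\simeq n^{-8}/|o_i-o_j|$. The row sums of the
symmetric matrix $F$ are bounded by $Cn^{-3}$. For large $n$, all
assumptions hold (cf.\ Section~\ref{se:model}), and the entries of
$v:=G_{11}G^{-1}f$ lie in $[1/2,3/2]$. Hence
\begin{equation*}
  1-v_i=\sum_jF_{ij}v_j\quad
  \begin{cases}
    \lesssim n^{-6}&\text{if $a_i$ occurs exactly once},\\
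    \gtrsim n^{-5}&\text{otherwise}.
  \end{cases}
\end{equation*}
The output $\wt u_i$ has an error of at most $n^{-8}$ and distinguishes
these cases. The $i$-th record depends only on $i$ and $a_i$. We can thus
list the values that occur exactly once with $\mathcal T+n$ accesses and
$\mathcal S+C\log_2n$ bits. We also have $\mathcal T\geq n$, since every
record must be read if all $a_i$ are different. The claim follows from
Beame's theorem.
\end{proof}

\section{Model problems}
\label{se:model}

We fix a wave number $\kappa\in\bbbc$ and consider
\begin{equation*}
  g(z):=\frac{e^{\mathrm i\kappa|z|}}{4\pi|z|}.
\end{equation*}
Cauchy's estimates on complex balls of radius $c|z|$ give
(\ref{eq:smooth}). The distribution $(-\Delta-\kappa^2)(\chi g)$ is the sum
of the Dirac measure and a test function. Therefore
$(|\omega|^2-\kappa^2)\widehat{\chi g}(\omega)\to1$, which proves
(\ref{eq:elliptic}).

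In the Laplace case $\kappa=0$, we have
$\widehat g(\omega)=|\omega|^{-2}\geq a_1(\omega)$, and (\ref{eq:inverse})
with $r=1$ gives $\|G^{-1}\|_2\lesssim1$. The bound on the inverse in
Assumption~\ref{as:precision} then holds as soon as $p$ exceeds a constant.
In general it remains an assumption, which excludes wave numbers that are
exponentially close to a discrete resonance.

From now on, let $\Gamma$ be the boundary of a Lipschitz polyhedron with a
conforming shape-regular mesh. All constants may depend on $\kappa$, the
Lipschitz character and the shape regularity. The order of the vertices in a
record determines the outward unit normal $\normal$. The quadrature rules of
\cite[Chapter~5]{SS11} converge exponentially for the single-layer and
double-layer integrals over pairs of triangles, so they provide the
subroutines that we require.

The Dirichlet problem used in \cite{BH22} leads to (\ref{eq:system}) with
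\begin{equation}\label{eq:dirichlet}
  f_i=\int_\Gamma\varphi_i(x)\Big(\frac12u_D(x)
    +\int_\Gamma\frac{\partial g(x-y)}{\partial\normal_y}u_D(y)\,dy\Big)\,dx,
\end{equation}
where $u_D$ is piecewise linear. This vector is not part of the input, and
we cannot afford to store it.

\begin{theorem}[Dirichlet problem]\label{th:dirichlet}
In the setting of this section, let each record contain the three vertex
values of $u_D$ in place of $f_i$, in the same number format. Under the
remaining hypotheses of Theorem~\ref{th:main}, its conclusion holds for the
right-hand side (\ref{eq:dirichlet}).
\end{theorem}
\begin{proof}
For $x\in\Delta_i$, $y\in\Delta_j$ and $m:=\min\{\ell_i,\ell_j\}$ we have
\begin{equation}\label{eq:double}
  \frac{\partial g(x-y)}{\partial\normal_y}
  =\frac{\partial g_m(x-y)}{\partial\normal_y}
   -\sum_{\ell=0}^m\sum_{\iota=1}^3
     (\partial_\iota d_\ell)(x-y)\,\normal_\iota(y).
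\end{equation}
Let $f'_i$ be given by (\ref{eq:dirichlet}) with only the first term on the
right of (\ref{eq:double}). It involves only the neighbours of $i$ and can
be computed like $N_{ij}$. Let $S_\ell^\iota$ be defined like $S_\ell$, with
$\partial_\iota d_\ell$ in place of $d_\ell$, and let
\begin{equation*}
  (\mu_\ell^\iota)_{(t,\nu)}:=\sum_{j\in I_t}\int_{\Delta_j}
     \normal_\iota u_D\lagrange_{t,\nu}\,dy.
\end{equation*}
By Lemma~\ref{le:interpolation}, the vector $f$ differs from
$f'-\sum_{\ell,\iota}V_\ell S_\ell^\iota\mu_\ell^\iota$ by at most
$2^{Cp}e^{-c\sqrt\theta}$, and $\|f\|_2\leq2^{Cp}$. Increasing the constant
in $\theta=Cp^2$ makes the resulting error of the solution smaller than
$2^{-p-1}$.

The new moments are determined by
$\mu_\ell^\iota-E_{\ell+1}^*\mu_{\ell+1}^\iota=v_\ell^\iota$, where
$v_\ell^\iota$ contains the integrals over $\Delta_j$ in the block of a leaf
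$t_j\in T^{(\ell)}$ and vanishes in all other blocks. We add these equations
to (\ref{eq:extended}), replace $f$ by $f'$, and replace $S_\ell\mu_\ell$ by
$S_\ell\mu_\ell+\sum_\iota S_\ell^\iota\mu_\ell^\iota$. The enlarged system
is $\poly(p)$-local. For $A^{(\ell)}$ with a right-hand side supported on
level $\ell$, the new moments vanish on all finer levels, and on level
$\ell$ they equal the corresponding components $v^\iota$ of the right-hand
side. Thus (\ref{eq:trailing}) holds with
$w+\sum_\iota S_\ell^\iota v^\iota$ in place of $w$. The system is therefore
$\poly(p)$-screened, and Lemma~\ref{le:schedule} applies.
\end{proof}

Equations of the second kind need not be coercive. For these, we replace
Theorem~\ref{th:decay} by the classical decay of inverses of
well-conditioned band matrices \cite{DMS84}.

\begin{lemma}[Well-conditioned systems]\label{le:normal}
Let $Az=b$ be $q$-local with $\|A\|_2,\|A^{-1}\|_2\leq q$. Then $z$ can be
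computed with an error of $2^{-q}$ within the bounds of
Lemma~\ref{le:schedule}.
\end{lemma}
\begin{proof}
The matrix $B:=A^*A$ connects levels that differ by at most two. The even
levels of $T$ form a tree with the refinement ratio $\beta^2$. We attach the
unknowns and equations of a box on an odd level to its father. The system
$Bz=A^*b$ is then $\poly(q)$-local for this tree, since each of its block
rows can be computed from $\poly(q)$ nearby block rows of $A$ and $b$.

The spectrum of every principal submatrix $B^{(\ell)}$ lies in
$[q^{-2},q^2]$, so that
\begin{equation*}
  (B^{(\ell)})^{-1}=q^{-2}\sum_{j=0}^\infty(\Id-q^{-2}B^{(\ell)})^j.
\end{equation*}
The $j$-th power has a norm of at most $(1-q^{-4})^j$ and only connects
boxes within a distance of $Cjqh_{2\ell}$. Hence the system is
$\poly(q)$-screened, and Lemma~\ref{le:schedule} applies.
\end{proof}

For the last result we use the scaling
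$\varphi_i:=h_{\ell_i}^{-1}\mathbf 1_{\Delta_i}$, which is appropriate for
$L^2(\Gamma)$, and the matrix
\begin{equation*}
  H_{ij}:=\pm\frac12\int_\Gamma\varphi_i\varphi_j\,dx
   +\int_\Gamma\varphi_i(x)\int_\Gamma
     \frac{\partial g(x-y)}{\partial\normal_y}\varphi_j(y)\,dy\,dx.
\end{equation*}
Stability of Galerkin's method for this operator cannot be taken for granted
on general Lipschitz polyhedra \cite{CS22}, so we assume it.

\begin{theorem}[Equations of the second kind]\label{th:second}
In the setting of this section, let the hypotheses of Theorem~\ref{th:main}
hold with $\|H^{-1}\|_2\leq p$ in place of $\|G^{-1}\|_2\leq2^p$. Then its
conclusion holds for the system $Hu=f$.
\end{theorem}
\begin{proof}
We construct $U_\ell$ and $V_\ell$ with the new basis functions. Then we
divide both by $h_\ell$, divide $E_\ell$ by $\beta$, and multiply
$S_\ell^\iota$ by $h_\ell^2$. This preserves (\ref{eq:nested}) and the
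products $V_\ell S_\ell^\iota V_\ell^*$. Let $N'$ be defined like $H$, with
only the first term on the right of (\ref{eq:double}). Let $D_\iota$ be the
diagonal matrix of the values of $\normal_\iota$. By
Lemma~\ref{le:interpolation}, the matrix
\begin{equation*}
  \wt H:=N'-\sum_{\ell,\iota}V_\ell S_\ell^\iota V_\ell^*D_\iota
\end{equation*}
satisfies $\|H-\wt H\|_2\leq2^{-4p-2}$ for $\theta=Cp^2$. Hence
$\|\wt H^{-1}\|_2\leq2p$ and $\|H^{-1}f-\wt H^{-1}f\|_2\leq2^{-p-1}$.

Let $U:=(U_0,\dots,U_{\lmax})$, let $S^\iota$ be the block diagonal matrix
of the $S_\ell^\iota$, and define $\mathcal E$ by
$(\mathcal E\lambda)_\ell:=\lambda_\ell-E_\ell\lambda_{\ell-1}$. By
(\ref{eq:nested}), the matrix $\wt H$ is the Schur complement of the
$\poly(p)$-local system
\begin{equation*}
  N'u+U\lambda=f,\qquad
  \mathcal E^*\mu^\iota-U^*D_\iota u=0,\qquad
  \mathcal E\lambda+\sum_\iota S^\iota\mu^\iota=0.
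\end{equation*}
The double-layer kernel is bounded by $C|\normal_y\cdot(x-y)|/|x-y|^3$, and
the integral of this quotient over a plane is at most $2\pi$. With
(\ref{eq:screened}) we get $|N'_{ij}|\lesssim1$. The entries of $U$,
$S^\iota$ and $\mathcal E$ are bounded by $Ck$, and all of these matrices
have at most $Ck$ entries per row and column. Their norms are therefore
$\poly(p)$.

The non-zero off-diagonal blocks of $\mathcal E^{-1}$ are the products
$E_\ell\cdots E_{m+1}$ with $m<\ell$. They have the entries
$\beta^{m-\ell}\lagrange_{t,\nu}(\xi_{t',\nu'})$, where
$t'\in T^{(\ell)}$ is a descendant of $t\in T^{(m)}$. Since $\Gamma$ is a
Lipschitz surface, $t$ has at most $C\beta^{2(\ell-m)}$ such descendants.
The submatrix belonging to $t$ thus has a Frobenius norm of at most $Ck^2$.
Different boxes $t$ use disjoint rows and columns, so that
$\|\mathcal E^{-1}\|_2\leq\poly(p)$. Block inversion now bounds the inverse
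of the entire system by $\poly(p)$, and Lemma~\ref{le:normal} applies.
\end{proof}

We have not optimized the exponents. They are large, since the rank alone is
$k\simeq p^6$, and we make no claim about practical efficiency. The proofs
do not cover hypersingular operators, anisotropic triangles, or wave numbers
that grow with $n$.

Within these limits, and with $p=\mathcal O(\log n)$, a polylogarithmic
storage bound holds for the entire solution process: once the mesh is in
Morton order, the boundary element system can be solved in almost linear
time without holding the matrix, a factorization, or a single full vector in
the working memory.

\end{document}
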